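# A LIMIT TO THE IMPROVEMENT OF STEP-SIZES IN A LOGARITHMIC BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier method of Crouzeix and Merikhi takes its step-size from a majorant of the line-search function built on two traces, and multiplies the barrier parameter by $\sigma$ whenever the objective changes little. We show that making the majorant exact can destroy convergence. On every full-rank linear program which is strictly feasible together with its dual, the two-trace step-sizes lead to the optimal value. With the exact line-search, for every choice of the parameters, there are such a program and a starting point for which the iterates converge to a non-optimal vertex. If $\sigma<1/2$, three variables suffice, the failure occurs on an open set of starting points, and the best majorant built on twelve traces fails too. Finally, on a two-variable semi-definite program of sufficiently large order $n$, the method started on the central path removes only a fraction $O(n^{-1/2})$ of the initial gap, with either the two-trace or the exact step-sizes.

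**Keywords.** Barrier methods, line-search, majorant functions, linear and semi-definite programming, counterexamples.

**Mathematics Subject Classification.** 90C51, 90C05, 90C22.

## 1. Introduction

We consider the problem

$$m_d=\inf_y\Big[\,b^ty\;:\;B(y)=\sum_{i=1}^m y_iA_i-C\succeq0\,\Big],\tag{D}$$

where $C$ and the $A_i$ are symmetric matrices of order $n\ge2$, together with its barrier functions

$$f_r(y)=b^ty+nr\ln r-r\ln\det B(y),\qquad r>0,\quad B(y)\succ0 .$$

Given $\rho>0$, $\sigma\in(0,1)$, $r_0>0$ and a strictly feasible $y^0$, the algorithm of Crouzeix and Merikhi [2] computes the Newton direction $d^k$ of $f_{r_k}$ at $y^k$ and sets

$$y^{k+1}=y^k+t_kd^k,\qquad r_{k+1}=\begin{cases}\sigma r_k&\text{if }|b^t(y^k-y^{k+1})|\le\rho nr_k,\\ r_k&\text{otherwise.}\end{cases}\tag{1}$$

It returns $y^{k+1}$ when the test succeeds and $nr_k\le\varepsilon$. We let it run indefinitely, which describes its output as $\varepsilon\to0$.

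The contribution of [2] is the choice of $t_k$. The line-search function $\theta$ is replaced by a majorant which depends only on two traces and has an explicit minimizer. Other approximations have been proposed since [5], and optimal bounds on a log-determinant from more traces are studied in [10]. One would expect a closer majorant to give a better algorithm, with $\theta$ itself as the ideal. We show that this is false in the worst case. On linear programs satisfying the assumptions of [2], the two-trace step-sizes always lead to the optimal value, whereas the exact line-search can lead to a non-optimal vertex, whatever $\rho$, $\sigma$ and $r_0$ are. On semi-definite programs both can fail.

The closest earlier work concerns affine scaling, the formal limit $r=0$ of the Newton direction. On degenerate linear programs it converges for suitably bounded steps [13,14]. Longer steps can produce oscillations [4], and even convergence to a non-optimal vertex, as shown by Mascarenhas [6] and by Terlaky and Tsuchiya [11]. We borrow from them the idea of a symmetric, self-similar orbit. Their steps are a prescribed fraction of the distance to the boundary. In our linear examples the centering term remains active, and each step exactly minimizes a barrier function along its Newton direction. Vanderbei [15] and Muramatsu [7] showed that affine scaling can stall on a curved boundary. Our last example shows that the centering in (1) does not prevent this, even from a central starting point.

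All our examples use repeated constraints, and their size depends on $\rho$ and $\sigma$. They concern the rule (1), and not methods which recenter before each reduction of $r$. They contradict no theorem of [2], where the convergence of (1) is not proved.

Section 2 recalls the step-sizes. Section 3 constructs the linear examples. Section 4 gives inequalities from which Section 5 deduces the convergence of the two-trace step-sizes in the linear case. Section 6 contains the semi-definite example.

## 2. A brief background on the step-sizes

We keep the assumptions of [2]:

(H1) The matrices $A_i$ are linearly independent.

(H2) Some $y$ satisfies $B(y)\succ0$, and some $X\succ0$ satisfies $\operatorname{trace}(A_iX)=b_i$ for all $i$.

The level sets of (D) and of $f_r$ are then compact, and $f_r$ has a unique minimizer $y(r)$. Moreover, $b^td>0$ whenever $d\ne0$ and $\sum d_iA_i\succeq0$ [2, Sections 2 and 3].

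Let $d$ be the Newton direction at $y$. If $d=0$, the iterate does not move. Otherwise write $B(y)=LL^t$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $E=L^{-1}(\sum d_iA_i)L^{-t}$. Put $\bar y=y+td$ and $z_i=1+t\lambda_i$. Then $b^td=r\sum(\lambda_i-\lambda_i^2)$ and

$$\theta(t)=\frac{f_r(\bar y)-f_r(y)}r=\sum_i\big[t(\lambda_i-\lambda_i^2)-\ln z_i\big],\tag{2}$$

$$\theta'(t)=\sum_i\lambda_i^2\Big(\frac t{z_i}-1\Big),\qquad t\theta'(t)=\sum_i\Big(\frac1{z_i}-1\Big)-\frac{b^t(y-\bar y)}r .\tag{3}$$

We set $\theta(t)=+\infty$ if some $z_i\le0$. The exact line-search takes the minimizer $t_{\rm opt}$ of $\theta$.

Let $\bar\lambda$ and $\sigma_\lambda$ be the mean and the standard deviation of the $\lambda_i$, and set

$$\alpha=\bar\lambda+\sigma_\lambda/\sqrt{n-1},\qquad\beta=\bar\lambda-\sigma_\lambda\sqrt{n-1}.$$

The spectrum $(\beta,\alpha,\dots,\alpha)$ has the same sum and sum of squares as $\lambda$, and $-\|\lambda\|\le\beta\le\min\lambda_i$ [16]. Also $\beta<1$, since otherwise $E\succ0$ and $b^td\le0$. Denote by $\theta_0$ the sum in (2) for this spectrum. The strategies $S_0,S_1,S_2$ of [2] take respectively

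$$\bar t_0=\operatorname{argmin}\theta_0,\qquad\bar t_1=\frac1{1-\beta},\qquad\bar t_2=\frac1{1+\|\lambda\|}.$$

With $\omega(u)=u-\ln(1+u)$, it is proved in [2, Section 6] that $\theta\le\theta_0$ and $\theta_0(\bar t_2)\le-\omega(\|\lambda\|)$.

More generally, the *best majorant built on $j$ traces* is the supremum of the sum in (2) over all real spectra of size $n$ which give the same values to $\operatorname{trace}(E),\dots,\operatorname{trace}(E^j)$. For $j=2$ it is $\theta_0$.

We shall use the cones

$$\mathcal C_p=\Big\{z\in\mathbb R^p:\ z>0,\ \Big(\sum z_i\Big)^2\ge(p-1)\sum z_i^2\Big\}.$$

**Proposition 1.** *One has $\bar t_2\le\bar t_1\le\min(\bar t_0,t_{\rm opt})$. For $t\in[\bar t_2,\bar t_0]$,*

$$\theta(t)\le-\omega(\|\lambda\|),\qquad z\in\mathcal C_n,\qquad\frac1{\min_i z_i}\le n+\frac{b^t(y-\bar y)}r .$$

*Proof.* The inequality $\bar t_2\le\bar t_1$ follows from $\beta\ge-\|\lambda\|$. If $t\le\bar t_1$, then $1+t\beta\ge t$, and the first formula in (3), applied to both spectra, gives $\theta'(t)\le0$ and $\theta_0'(t)\le0$.

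Now let $t\in[\bar t_2,\bar t_0]$. Then $\theta(t)\le\theta_0(t)\le\theta_0(\bar t_2)$. Since $1+t\beta>0$, the mean of the $z_i$ exceeds $\sqrt{n-1}$ times their standard deviation, so $z\in\mathcal C_n$. The last inequality follows from $\theta_0'(t)\le0$, the second formula in (3), and $z_i\ge1+t\beta$. □

In the *linear case*, $B(y)=S=\operatorname{diag}(s)$, where $s=s(y)$ is affine in $y$ and its linear part $A$ has rank $m$. Then $\lambda=S^{-1}Ad$ and $s_i(\bar y)=z_is_i(y)$. The Newton direction is characterized by

$$A^tx=b,\qquad\text{where}\quad x_i=\frac{r(1-\lambda_i)}{s_i}=\frac{r(1+t-z_i)}{t\,s_i}.\tag{4}$$

The identities (2)–(4) do not require (H2).

## 3. The exact line-search: two linear examples

### 3.1. A self-similar step gives a counterexample

Consider homogeneous constraints $Ay\ge0$, with $A$ of rank $m$, and an objective $b$. Let $\Pi$ be a permutation of the first $m-1$ coordinates which preserves $b$ and the list of constraints. Given $w$ with $Aw>0$, let $\bar w$ be the result of one Newton step with exact line-search on $b^tw-\sum\ln(Aw)_i$. When this step exists, put $T(w)=\sigma^{-1}\Pi^{-1}\bar w$. We assume:

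(A) The last column of $A$ is non-negative and $b_m<0$. Moreover, $b^td>0$ whenever $d\neq0$, $Ad\ge0$ and $d_m\le0$.

(B) The map $T$ has a fixed point $w^*$.

Since $\theta''>0$, the implicit function theorem shows that $T$ is smooth near $w^*$. Let $J$ be its Jacobian at $w^*$.

**Proposition 2.** *Assume (A) and (B), and let $\rho,r_0>0$. By adding copies of one constraint $y_m\le R$, one obtains a linear program satisfying (H1) and (H2) for which the origin is a non-optimal vertex and the following hold.*

(a) *From some starting point, (1) with the exact line-search converges to the origin.*

(b) *If $J$ has spectral radius less than $1$, there are $\delta>0$ and a non-empty open set of starting points from which (1) converges to the origin whenever $|t_k/t_{\rm opt}-1|\le\delta$ at each step.*

*Proof.* Add $n'\ge1$ copies, so that the total number $n$ of constraints satisfies $\rho n>(1-\sigma)|b^tw^*|$. For any $R>0$, small positive multiples of $w^*$ are strictly feasible. Condition (A) and Stiemke's theorem of the alternative give a strictly feasible dual point. The point $(0,\dots,0,R)$ is feasible and has negative cost, so the origin is not optimal.

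Put $w=y/r$ and $\tau=r/R$. Up to a constant,

$$f_r(y)/r=b^tw-\sum\ln(Aw)_i-n'\ln(1-\tau w_m).$$

Define $T(w,\tau)$ from this function in the same way as $T(w)=T(w,0)$. It is smooth near $(w^*,0)$. Suppose that a sequence satisfying

$$w^{k+1}=T(w^k,\sigma^k\tau_0),\qquad\tau_0=r_0/R,\tag{5}$$

stays close enough to $w^*$. Then $|b^tw^k-\sigma b^tw^{k+1}|<\rho n$, so the test in (1) succeeds at every step. Thus $r_k=\sigma^kr_0$ and $y^k=r_k\Pi^kw^k$ form a run of (1), and $y^k\to0$.

(a) Choose $\vartheta\in(\sigma,1)$ different from the moduli of the eigenvalues of $J$. Consider the Banach space of sequences $u$ with finite norm $\sup_k\vartheta^{-k}\|u_k\|$. The map

$$(u,\tau_0)\mapsto\big(w^*+u_{k+1}-T(w^*+u_k,\sigma^k\tau_0)\big)_{k\ge0}$$

takes values in this space, is $C^1$ near $(0,0)$, and vanishes at $(0,0)$. Its derivative in $u$ there is $u\mapsto(u_{k+1}-Ju_k)_k$, which has a bounded right inverse. Indeed, for a right-hand side $g$, take $u_k=\sum_{i<k}J^{k-1-i}g_i$ on the generalized eigenspaces of modulus less than $\vartheta$, and $u_k=-\sum_{i\ge k}J^{k-1-i}g_i$ on the others. By the implicit function theorem, (5) has a solution as close to $w^*$ as we wish when $R$ is large.

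(b) In a suitable norm, $T(\cdot,0)$ maps a small closed ball centered at $w^*$ into a strictly smaller concentric ball. The ball is still mapped into itself when $\tau$ and the relative error on the step-size are small. The argument following (5) then applies to every $w^0$ in this ball. □

### 3.2. The exact line-search can fail for all values of the parameters

**Theorem 1.** *For all $\rho>0$, $\sigma\in(0,1)$ and $r_0>0$, there are a linear program satisfying (H1) and (H2) and a strictly feasible starting point from which (1), with the exact line-search, converges to a non-optimal vertex.*

*Proof.* We prescribe a self-similar orbit of large period $p$, with step-size $t=\sigma/2$, and look for constraints which produce it. Call a positive function $a$ on $\mathbb Z/p\mathbb Z$ a *pattern*. Put $z_l=\sigma a(l+1)/a(l)$, and define $F(a)\in\mathbb R^p$ by

$$F_j(a)=\sum_l\frac{1+t-z_l}{a(l)}\,\big(a(l+j)-a(l)\big)\quad(1\le j<p),$$

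$$F_p(a)=\sum_l(z_l-1)^2\Big(\frac t{z_l}-1\Big).$$

The first $p-1$ components will express the Newton equation, and the last one the optimality of $t$.

(a) *For $p$ large, the convex cone generated by the $F(a)$ is $\mathbb R^p$.* Consider first the pattern $\hat a(l)=\sigma^{-l}$, $0\le l<p$. Here $z_l=1$ for $l<p-1$ and $z_{p-1}=\sigma^p$. Hence

$$F_j(\hat a)\ge t\big[(p-j)\sigma^{-j}-p\big]-1\quad(j<p),$$

$$F_1(\hat a)\le p/2,\qquad F_p(\hat a)=(1-\sigma^p)^2(t\sigma^{-p}-1).$$

By log-concavity in $j$, one has $(p-j)\sigma^{-j}\ge\min\{(p-1)/\sigma,\ \sigma^{1-p}\}$. We can therefore fix $p\ge3$ such that all the $F_j(\hat a)$ are positive and $F_p(\hat a)>\sigma F_1(\hat a)$.

Suppose that $\sum_{j\le p}c_jF_j(a)\le0$ for every pattern. It suffices to show that $c=0$. A constant pattern has $F_j=0$ for $j<p$ and $F_p<0$, so $c_p\ge0$. Next let $a(0)=\epsilon\to0$, with the other values fixed. Then

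$$\epsilon^2F_j(a)\to-\sigma a(1)a(j)\quad(j<p),\qquad\epsilon^2F_p(a)\to-\sigma^2a(1)^2.$$

The other values are arbitrary, so $c_1+\sigma c_p\ge0$ and $c_j\ge0$ for $1<j<p$. Finally,

$$(c_1+\sigma c_p)F_1(\hat a)+\sum_{1<j<p}c_jF_j(\hat a)+c_p\big(F_p(\hat a)-\sigma F_1(\hat a)\big)\le0$$

forces $c=0$.

(b) *Every vector of $\mathbb R^p$ is a finite sum of vectors $F(a)$.* Let $\Sigma$ be the set of these sums. By (a), finitely many $F(a)$ generate $\mathbb R^p$ as a cone. Rounding coefficients shows that the distance to $\Sigma$ is bounded on $\mathbb R^p$.

The partial derivatives of $F$, taken at all patterns, span $\mathbb R^p$. Otherwise a non-zero linear form would be constant on the image of $F$, contrary to (a). Thus $(a_1,\dots,a_p)\mapsto\sum F(a_i)$ has a surjective derivative somewhere, and $\Sigma$ contains a ball. Since $\Sigma+\Sigma\subset\Sigma$, it contains arbitrarily large balls. Adding a large enough ball to $\Sigma$ covers $\mathbb R^p$, so $\Sigma=\mathbb R^p$.

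(c) *The program.* Choose a pattern $a^\circ$ with $a^\circ(0)$ so small that $\sum_l(1+t-z_l)/a^\circ(l)<0$. By (b), the pair $\hat a,a^\circ$ extends to a finite list of patterns, repetitions allowed, for which $\sum F(a)=0$.

Take $m=p+1$ variables, denoted by $y_j$ for $j\in\mathbb Z/p\mathbb Z$ and by $y_*$ for the last one. Each member $a$ of the list gives the $p$ constraints

$$\sum_ja(l+j)\,y_j\ge0,\qquad l\in\mathbb Z/p\mathbb Z .$$

For the one distinguished member $a^\circ$, add $y_*$ to the left-hand sides. The circulant matrix of $\hat a$ is invertible, because $\hat a(l)-\sigma\hat a(l+1)$ is non-zero for exactly one $l$. Hence $A$ has rank $m$.

Let $e_j$ be the unit vector of the variable $y_j$, let $\Pi e_j=e_{j+1}$, and take $w^*=e_0$ and $r=1$. The move from $e_0$ to $\sigma e_1$ multiplies the slack $a(l)$ by $z_l$. Define $x$ by the last expression in (4), and set $b=A^tx$. Then $(\sigma e_1-e_0)/t$ is the Newton direction at $e_0$.

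The equations $\sum F_j(a)=0$, $j<p$, say that all the $y_j$ have the same cost $b_0$, so $\Pi$ preserves $b$. By (3), the equation $\sum F_p(a)=0$ says that $\theta'(t)=0$. Hence (B) holds.

The cost of $y_*$ is negative by the choice of $a^\circ$. The second formula in (3) gives $(1-\sigma)b_0=\sum(1/z_i-1)$. This is positive because the $z_i$ have geometric mean $\sigma<1$. The $p$ constraints of $\hat a$ are independent and add up to a positive multiple of $\sum_jy_j$. So $Ad\ge0$ implies $\sum_jd_j>0$, unless all these $d_j$ vanish. This gives (A), and Proposition 2(a) applies. □

### 3.3. When $\sigma<1/2$, the failure can be stable

This range contains the value $\sigma=0.125$ used in the experiments of [2]. We first show that the exact line-search has an attracting zigzag on the positive quadrant. Let $T_0$ be the map $T$ for the function $w_1+w_2-\ln w_1-\ln w_2$, with $\Pi$ exchanging the two coordinates.

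**Proposition 3.** *If $\sigma<1/2$, then $T_0$ has a fixed point with $w_1>w_2$ at which the eigenvalues of its Jacobian lie in $(-1,1)$. The step-size there is $t=\sigma(c+1)-1$ for some $c>2$.*

*Proof.* The step is determined by

$$\bar w_i=w_i(1+t-tw_i),\qquad\sum_{i=1}^2\Big(\bar w_i-w_i+\frac{w_i}{\bar w_i}\Big)=2,\qquad t>0.\tag{6}$$

Consider the equation

$$\sigma(c+1)-1=\sigma^2(1-\sigma)\frac{c+2}{c-2\sigma}.$$

On $[2,\infty)$ the left side increases from $3\sigma-1$ to infinity, and the right side decreases from $2\sigma^2>3\sigma-1$. So there is a root $c>2$. Let $t$ be the common value of the two sides. Then $0<t<2\sigma^2<\sigma$, and

$$1-\sigma<\sigma c<1.\tag{7}$$

Write $c=\kappa+1/\kappa$ with $\kappa>1$, and put $w_1=\sigma(1+\kappa)/t$ and $w_2=w_1/\kappa$. Substitution shows that (6) holds with $\bar w=\sigma(w_2,w_1)$.

Let $\mu$ be an eigenvalue of the Jacobian, with eigenvector $(w_1\epsilon_1,w_2\epsilon_2)$. The corresponding relative variations of $\bar w_1$ and $\bar w_2$ are $\mu\epsilon_2$ and $\mu\epsilon_1$. Differentiating (6) and eliminating the variation of $t$ gives

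$$U(\kappa)\epsilon_1+U(1/\kappa)\epsilon_2=0,\qquad V(\kappa)\epsilon_1=V(1/\kappa)\epsilon_2,$$

where

$$U(\kappa)=\kappa-\frac\mu\kappa-(1-\sigma\mu)(1+\kappa)\frac{c-2\sigma}{(1-\sigma)(c+2)},$$

$$V(\kappa)=(\sigma\kappa-1)\Big(1+\kappa-\frac1\kappa\Big)+\mu(\kappa-\sigma).$$

Hence $\mu$ is a root of $\chi=-U(\kappa)V(1/\kappa)-U(1/\kappa)V(\kappa)$. Expansion gives

$$\chi(\mu)=P\mu^2-\big(P-\sigma c(c^2-4)-\sigma G\big)\mu-G,$$

with

$$P=c^2-2\sigma c-2+2\sigma^2,\qquad G=\frac{2(c-2)(1+\sigma^2-\sigma c)}{1-\sigma}.$$

By (7), one has $(1-\sigma)(c+2)>c-2\sigma$, that is, $t>\sigma^2$. Therefore $1+\sigma^2-\sigma c=\sigma+\sigma^2-t$ lies in $(0,\sigma)$, and $0<G<2(c-2)$. Also $P>c^2-4$ and $1/2<\sigma c<1$. It follows that $\chi(0)<0$ and

$$\chi(1)=\sigma c(c^2-4)-(1-\sigma)G>0,$$

$$\chi(-1)=2P-\sigma c(c^2-4)-(1+\sigma)G>(c^2-4)-3(c-2)>0 .$$

Both roots lie in $(-1,1)$. □

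We now use this oscillation to hold back a third variable which ought to increase.

**Theorem 2.** *Let $\sigma\in(0,1/2)$ and $\rho,r_0>0$. There are a linear program in three variables satisfying (H1) and (H2), a non-empty open set of starting points and a number $\delta>0$ such that (1) converges from these points to a non-optimal vertex in each of the following cases:*

(a) *$|t_k/t_{\rm opt}-1|\le\delta$ at each step;*

(b) *$t_k$ minimizes the best majorant built on $j$ traces, where $j\ge12$.*

*Proof.* Let $w_1,w_2,c,t$ be given by Proposition 3. Take the objective $M(y_1+y_2)-(\sigma\eta/t)\,y_3$ and the constraints

$$\begin{aligned}&y_1\ge0,\quad y_2\ge0&&(M\text{ copies of each}),\\ &y_3\ge\pm\frac{y_1-y_2}{w_1-w_2}&&(Q\text{ copies of each}),\\ &y_3\ge\varphi\,\frac{y_1+y_2}{w_1+w_2}&&(\text{one copy}).\end{aligned}$$

Let $\Pi$ exchange $y_1$ and $y_2$. Condition (A) holds as soon as $\eta>0$.

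Divide the first two Newton equations, and the equation $\theta'(t)=0$, by $M$. At $1/M=0$ they become the equations of the quadrant problem, and the Newton system is block triangular and invertible. Thus $T$ extends smoothly to $1/M=0$ wherever the limiting step is strictly feasible, and its first two components are then $T_0$.

In this limit, $T(w_1,w_2,\xi)=(w_1,w_2,\xi')$. The last three slacks pass from $(\xi-1,\xi+1,\xi-\varphi)$ to $\sigma(\xi'+1,\xi'-1,\xi'-\varphi)$. Since $1+t=\sigma(c+1)$, the third equation of (4) reads

$$\xi'=\xi+\frac{Qg(\xi)+c(\xi-\varphi)^{-1}+\eta}{Qh(\xi)+(\xi-\varphi)^{-2}},$$

where

$$g(\xi)=\frac c{\xi-1}+\frac c{\xi+1}-\frac2{(\xi-1)^2}+\frac2{(\xi+1)^2},\qquad h(\xi)=\frac1{(\xi-1)^2}+\frac1{(\xi+1)^2}.$$

Fix $\xi_*>1$ so close to $1$ that $g(\xi_*)<0<g'(\xi_*)$. Set

$$u=\Big(\frac{Q\,(g'(\xi_*)+h(\xi_*))}{c-1}\Big)^{1/2},\qquad\varphi=\xi_*-\frac1u,\qquad\eta=-Qg(\xi_*)-cu .$$

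Since $u=O(\sqrt Q)$, we can fix $Q$ so that $\eta>0$. At $\xi=\xi_*$ one finds $\xi'=\xi$ and $d\xi'/d\xi=0$, and all slacks are positive before and after the step.

The limiting map therefore has a fixed point whose Jacobian has the eigenvalue $0$ and the two eigenvalues of Proposition 3. By the implicit function theorem, for a large integer $M$ the map $T$ has a fixed point at which the spectral radius is less than $1$. Proposition 2(b) gives (a).

Including $y_3\le R$, there are only six distinct constraints, so $E$ always has at most six distinct eigenvalues. Let $\pi$ be the monic polynomial having them as simple roots. A real spectrum $\lambda'$ of size $n$ with the same first twelve power sums satisfies $\sum\pi(\lambda_i')^2=0$, so it is supported on these roots. A Vandermonde system then shows that it has the same multiplicities. The majorant in (b) is thus $\theta$ itself, and (b) follows from (a). □

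We do not know whether an open set of failures exists when $\sigma\ge1/2$, nor what happens with $3\le j\le11$ traces.

## 4. Some inequalities

Part (b) of the next proposition is in the spirit of the estimates of Karmarkar's potential by Padberg [8], and of the analysis of homogeneous affine scaling by Dikin and Roos [3].

**Proposition 4.** *Let $z\in\mathcal C_p$ with $p\ge2$, and put $q=p-1$. Let $\mu$ and $v$ be the mean and the variance of the $q$ components other than $z_j$.*

(a) *One has $q^2v\le z_j\big(2q\mu-(q-1)z_j\big)$, and these $q$ components form a vector of $\mathcal C_q$.*

(b) *Assume that $z_j=\max_iz_i>a$, that $\sum(a-z_i)>0$, and that*

$$\zeta=\frac{\sum(a-z_i)z_i}{\sum(a-z_i)}>0 .$$

*Then $\zeta^p\le(\mu/z_j)\prod_iz_i$.*

*Proof.* (a) The first claim is a rearrangement of $(z_j+q\mu)^2\ge q\big(z_j^2+q(\mu^2+v)\big)$. Multiplying it by $q-1$ gives

$$q^2\big(\mu^2-(q-1)v\big)\ge\big(q\mu-(q-1)z_j\big)^2.\tag{8}$$

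So $\mu^2\ge(q-1)v$, which is the second claim.

(b) Normalize so that $\mu=1$. We must show that $\zeta^p\le\prod_{i\ne j}z_i$. If $\bar z$ and $\sigma_z^2$ are the mean and the variance of $z$, then $\zeta=\bar z-\sigma_z^2/(a-\bar z)$, which increases with $a$. Replacing $a$ by $z_j$ gives $\zeta\le1-v/(z_j-1)$. This settles the case $q=1$.

For $q\ge2$, let $\xi=\sqrt{1-(q-1)v}\in[0,1]$. By (8), $(q-1)(z_j-1)\le1+q\xi$. Hence

$$\zeta\le1-\frac{1-\xi^2}{1+q\xi}=\xi\,\frac{q+\xi}{1+q\xi},$$

and in particular $\xi>0$. Since $(q+\xi)(1+q\xi)\ge(q+1)^2\xi$,

$$\xi\frac d{d\xi}\ln\frac{q+\xi}{1+q\xi}=-\frac{(q^2-1)\xi}{(q+\xi)(1+q\xi)}\ge-\frac{q-1}{q+1}.$$

Integration up to $1$ gives $(q+\xi)/(1+q\xi)\le\xi^{-(q-1)/(q+1)}$, so $\zeta^p\le\xi^2$. On the other hand, [2, Theorem 5] and Bernoulli's inequality give

$$\prod_{i\ne j}z_i\ge\Big(1-\sqrt{(q-1)v}\Big)\Big(1+\sqrt{v/(q-1)}\Big)^{q-1}\ge\xi^2.\qquad\square$$

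In the linear case, the Newton direction splits as $d=d^c-d^a/r$, where

$$A^tS^{-2}Ad^c=A^tS^{-2}s,\qquad A^tS^{-2}Ad^a=b .$$

The following estimate is due to Tseng and Luo [12]. We include a short proof.

**Proposition 5.** *There is $K>0$, depending only on $A$ and $b$, such that $\|Ad^a\|_1\le K\,b^td^a$ for every $s>0$.*

*Proof.* Call a non-zero vector of $\operatorname{range}A$ elementary if its support is minimal. Up to scaling there are finitely many such vectors, and $Ad^a$ is a sum of elementary vectors $Au$ whose non-zero entries agree with it in sign [9]. Each of these satisfies $b^tu=(Ad^a)^tS^{-2}Au>0$. Take for $K$ an upper bound of $\|Au\|_1/b^tu$ over the elementary vectors with $b^tu>0$. □

## 5. Back to the two-trace step-sizes

We now show that $S_0$ and $S_1$ escape the failures of Section 3, although their steps may leave the Dikin ellipsoid $t\|\lambda\|\le1$. The proof ends with the local potential function of Tsuchiya [13,14]. Most of the work consists in identifying a limiting face despite the centering term $d^c$.

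**Theorem 3.** *Consider a linear program satisfying (H1) and (H2), any strictly feasible $y^0$, and step-sizes $t_k\in[\bar t_2,\bar t_0]$. If $(r_k)$ is positive, non-increasing and tends to $0$, then $b^ty^k\to m_d$. The rule (1) produces such a sequence for all $\rho$, $\sigma$ and $r_0$.*

*Proof.* Since $f_r/r$ is self-concordant with Newton decrement $\|\lambda\|$, one has [1, Section 9.6.3]

$$f_r(y)-\min f_r\le r\|\lambda\|^2\qquad\text{if }\|\lambda\|\le1/2.\tag{9}$$

Suppose that (1) kept $r$ constant from some point on. Proposition 1 would give $\lambda^k\to0$, and (9) would give $y^k\to y(r)$. The test would then succeed again, a contradiction. This proves the last claim.

In what follows, statements hold for large $k$, constants do not depend on $k$, and the index $k$ is often omitted.

(a) *Reduction.* Let $G=(f_{2r_0}-\min f_{2r_0})/(2r_0)\ge0$. For $r\le r_0$, define $\tilde r\in[r,2r]$ by $1/\tilde r=1/r-1/(2r_0)$, and put

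$$\Phi_r(y)=b^ty-m_d+\tilde r\,G(y)\ge0 .$$

This function is non-decreasing in $r$, and $\Phi_r/\tilde r-f_r/r$ does not depend on $y$. By Proposition 1,

$$\Phi_{r_{k+1}}(y^{k+1})\le\Phi_{r_k}(y^k)-r_k\,\omega(\|\lambda^k\|).$$

In particular $(y^k)$ is bounded. Moreover $\inf\Phi_r\to0$ as $r\to0$. So if $\|\lambda^k\|\le1/2$ infinitely often, (9) gives $\Phi_{r_k}(y^k)\to0$ and we are done.

Otherwise $\|\lambda^k\|>1/2$ for large $k$, and

$$\sum r_k(1+\|\lambda^k\|)<\infty.\tag{10}$$

By Proposition 1, one step increases the objective by at most $nr_k$. Hence $b^ty^k$ has a limit $m_\infty$. We assume $m_\infty>m_d$, so that $b\neq0$, and seek a contradiction. Put $\gamma_k=b^ty^k-m_\infty$.

Let $\Omega$ be the compact set of cluster points of $(y^k)$. For $y^*\in\Omega$, let $N$ be the set of active constraints and $N'$ its complement. Since $y^*$ is not optimal,

$$b\notin\{A_N^tu:\ u\ge0\},\tag{11}$$

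and so $N'\ne\emptyset$ by (H2). By (4) and (10), $Sx\to0$. Thus $x_{N'}\to0$ along any subsequence tending to $y^*$, and $b\in\operatorname{range}A_N^t$. In particular $N\neq\emptyset$, and there is $\tilde x$ with

$$A_N^t\tilde x=b,\qquad\|\tilde x-x_N\|=O(\|x_{N'}\|).\tag{12}$$

(b) *The numbers $\gamma_k$ are positive.* Put

$$\nu=\|S^{-1}Ad^a\|/r,\qquad\pi_k=t\,r\nu^2=(t/r)\,b^td^a>0 .$$

The vector $S^{-1}Ad^c$ is an orthogonal projection of $(1,\dots,1)$, so $|\nu-\|\lambda\||\le\sqrt n$.

Cover $\Omega$ by finitely many open sets of the form $\{y: s_i(y)>s_i(y^*)/2\ \text{for } i\in N'\}$, with $y^*\in\Omega$. If $y^k$ belongs to the set associated with $y^*$, Proposition 5 gives

$$b^td^c-\gamma_k=(Ad^a)^tS^{-2}s(y^*)=O(b^td^a)=O(r^2\nu^2).\tag{13}$$

Consequently

$$\gamma_{k+1}=(1+t)\gamma_k-(1+O(r))\,\pi_k.\tag{14}$$

If some $\gamma_k\le0$, the following terms would be negative and decreasing, which contradicts $\gamma_k\to0$. So $\gamma_k>0$.

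Since $|b^td^c|\le\sqrt n\,r\nu$ and $r\nu\to0$, (13) also gives $\gamma_k=O(r\nu)$. Then (14) and $\gamma_{k+1}>0$ yield $t\nu=O(1+t)$.

(c) *One has $t\nu^2=O(1+\nu)$.* Suppose that $t\nu^2/(1+\nu)\to\infty$ along a subsequence. By (b), $t\to\infty$ along it, while $\nu$ and $\|\lambda\|$ remain bounded. We may assume that $y^k\to y^*$.

Take $j\in N'$. Then $z_j=O(1)$. By Proposition 4(a), the other $z_i$ differ from their mean by $O(\sqrt t)$. As $t\|\lambda\|>t/2$, they are all at least a positive constant times $t$. The new slacks are bounded, so $s_i=O(1/t)$ for $i\ne j$. Hence $N'=\{j\}$ and $x_j=O(r)$.

By (12), $s_i\tilde x_i/r=1-\lambda_i+O(1/t)$ for $i\in N$. These numbers therefore differ from each other by $O(t^{-1/2})$. Their sum is $\gamma_k/r>0$, and one of them is negative by (11). So each is $O(t^{-1/2})$. Now

$$r^2\nu^2=\tilde x^t(Ad^a)_N\le\|S_N\tilde x\|\,r\nu$$

gives $t\nu^2=O(1)$, a contradiction.

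Together with (10), this bound shows that $\sum\pi_k<\infty$.

(d) *The limiting face.* Fix $y^*\in\Omega$ whose active set $N$ is maximal for inclusion, and let $V_k=\sum_{i\in N}s_i(y^k)$. By maximality, there is $\delta_0>0$ such that $V_k\le\delta_0$ implies $s_i\ge\delta_0$ for all $i\in N'$.

For such $k$, the vector $h=(Ad^c-s)_N$ belongs to $\operatorname{range}A_N$. Write $h=A_Nu$ with $\|u\|=O(\|h\|)$. The definition of $d^c$ gives

$$\|h\|^2/V_k^2\le h^tS_N^{-2}h=-(A_{N'}u)^tS_{N'}^{-2}(Ad^c-s)_{N'}=O(\|h\|).$$

So $\|h\|_1\le C_1V_k^2$ for some constant $C_1>0$. With Proposition 5, we obtain

$$V_{k+1}\ge V_k+t(V_k-C_1V_k^2)-K\pi_k\qquad\text{if }V_k\le\delta_0.\tag{15}$$

Fix $0<\delta\le\min(\delta_0,1/C_1)$. We claim that there is $\delta'\in(0,\delta)$ such that $V_k>\delta$ implies $V_{k+1}>\delta'$. Otherwise, along a subsequence, $V_k>\delta$ and $V_{k+1}\to0$, so $\min z_i\to0$. Since $\gamma_k-\gamma_{k+1}\le2\pi_k$, Proposition 1 gives $t\nu^2\to\infty$. By (c), $\nu\to\infty$ and $t\to0$. But then $|V_{k+1}-V_k|=O(t+\pi_k)\to0$, which is impossible.

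By (15), every stay in $\{V\le\delta\}$ which follows an index $k$ with $V_k>\delta$ begins above $\delta'$ and loses at most $K\sum_{i\ge k}\pi_i$. For large $k$ this loss is less than $\delta'/2$. Since $\liminf V_k=0$, no large $k$ can have $V_k>\delta$. As $\delta$ can be taken arbitrarily small, $V_k\to0$. Hence $s_{N'}\ge\delta_0$ and $x_{N'}\to0$ along the whole sequence.

(e) *One has $V_k\le4K\gamma_k$.* Put $U_k=V_k+2C_1V_k^2$. Once $4C_1V_k\le1$, convexity and (15) give

$$U_{k+1}\ge U_k+(1+4C_1V_k)(V_{k+1}-V_k)\ge(1+t)U_k-2K\pi_k .$$

By (14), $\gamma_{k+1}\le(1+t)\gamma_k-\pi_k/2$. Thus $Z_k=U_k-4K\gamma_k$ satisfies $Z_{k+1}\ge(1+t)Z_k$. Since $Z_k\to0$, it follows that $Z_k\le0$.

(f) *The potential.* Let $p=|N|$. By (e), the sequence

$$\psi_k=p\ln\gamma_k-\sum_{i\in N}\ln s_i(y^k)$$

is bounded below.

On $\operatorname{range}A_N$, define the linear forms $\ell_k(s)=x_N^ts$ and $\ell(A_Nu)=b^tu$. Then $\ell(s_N^k)=\gamma_k$, and $\ell_k\to\ell$ by (12). The points $s_N^k/V_k$ belong to the compact convex set

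$$\Big\{s\in\operatorname{range}A_N:\ s\ge0,\ \sum s_i=1,\ \ell(s)\ge\frac1{4K}\Big\}.$$

On this set $\ell_k$ is positive, and the Lipschitz constant of $\ln(\ell_k/\ell)$ tends to $0$.

The cone in (11) is closed and $A_N^tx_N\to b$, so $x_N$ has a negative component. As $\ell_k(s_N^k)>0$, this forces $p\ge2$. By (4), it also gives $\max_Nz_i>1+t$. Put

$$\eta_k=1-\frac{\min_Nz_i}{\max_Nz_i}\in(0,1).$$

We have $\|s_N^{k+1}/\max_Nz_i-s_N^k\|_1\le\eta_kV_k$. Hence $s_N^k/V_k$ and $s_N^{k+1}/V_{k+1}$ are at distance at most $2\eta_k$ in the $1$-norm. With $\zeta=\ell_k(s_N^{k+1})/\ell_k(s_N^k)$, it follows that

$$\ln(\gamma_{k+1}/\gamma_k)=\ln\zeta+o(\eta_k).$$

By Propositions 1 and 4(a), $z_N\in\mathcal C_p$. By (4), $\zeta$ is the number defined in Proposition 4(b) for $a=1+t$. In the notation of that proposition, $\mu/z_j\le1-\eta_k/(p-1)$. Therefore

$$\psi_{k+1}-\psi_k\le-\frac{\eta_k}{p-1}+o(\eta_k).$$

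Thus $\sum\eta_k<\infty$. But $z_i\ge1-\eta_k>0$ for $i\in N$, so $V_k$ stays bounded away from $0$. This contradicts (d). □

In particular, $S_0$, $S_1$ and $S_2$ solve the programs of Theorems 1 and 2, with the same parameters and starting points for which the exact line-search fails.

## 6. A semi-definite example

Theorem 3 does not extend beyond the linear case, even if only one block of order two is allowed. Let $q=n-2$, and consider

$$\inf\Big[\,y_2\;:\;\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix}\oplus y_1I_q\succeq0\,\Big].\tag{16}$$

The optimal value is $0$. Assumptions (H1) and (H2) hold, with $y=(1,2)$ and $X=\begin{pmatrix}q^2&-q/2\\-q/2&1\end{pmatrix}\oplus I_q$.

**Theorem 4.** *Fix $\rho>0$, $\sigma\in(0,1)$ and $\kappa\in(0,1]$, and let $n$ be sufficiently large. Apply (1) to (16), with any $r_0>0$, from $y^0=y(r_0)$, with strictly feasible steps satisfying $t_k\ge\kappa\bar t_2$. Then $r_k\to0$, but*

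$$b^ty^k-m_d\ge\Big(1-\frac{100}{\kappa\sqrt n}\Big)(b^ty^0-m_d)\qquad\text{for all }k.$$

*With $\kappa=1$, this applies to $S_0$, $S_1$, $S_2$ and the exact line-search.*

*Proof.* Write $u=y_1$ and $s=y_2-y_1^2$. Up to a constant,

$$f_r/r=(s+u^2)/r-\ln s-q\ln u .$$

So $y(r)$ is given by $s=r$ and $u^2=qr/2$. The method is invariant under $(y_1,y_2,r)\mapsto(ay_1,a^2y_2,a^2r)$ for $a>0$. We may thus assume that $u_0=1$ and $s_0=r_0=2/q$. The first iteration does not move and gives $r_1=2\sigma/q$.

Put $c=(1-\sigma)/10$, $\tau=r/c$ and $P=\sqrt s+2\tau/(1-\sigma)$. We prove by induction on $k\ge1$ that

$$u_k\le1,\qquad P_k+\frac\kappa{24}(1-u_k)\le\frac2{\sqrt q}.\tag{17}$$

For large $q$, this holds at $k=1$. Assume it at step $k$. Then $qs\le4$ and, for large $q$, $u^2\ge(1+\sigma)/2$.

The Newton direction satisfies

$$d_2-2ud_1=s\Big(1-\frac sr\Big),\qquad\delta:=-d_1=\frac{2u/r-q/u}{2/s+q/u^2},$$

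$$\|\lambda\|^2=\Big(1-\frac sr\Big)^2+\Big(\frac2s+\frac q{u^2}\Big)\delta^2 .$$

The numerator of $\delta$ is at least $(1-\sigma)/r$, and its denominator is at most $10/s$. Hence $\delta\ge s/\tau$.

Let $h=t\delta$ be the decrease of $u$, so that $ts\le\tau h$. The new value of $s$ satisfies

$$0<\bar s=s+ts(1-s/r)-h^2\le s+\tau h-h^2.\tag{18}$$

For large $q$, we also have

$$|\bar y_2-y_2|\le(2+\tau+s/c)\,h\le3h,\qquad\|\lambda\|\le1+\frac\delta c+\delta\sqrt{\frac{10}s}\le1+\frac{4\delta}{\sqrt s}.\tag{19}$$

It suffices to show that $P$ decreases by at least $\kappa h/24$.

Suppose first that $\sqrt s\ge12\tau/\kappa$. Then $\delta\ge\sqrt s$, and

$$h\ge\frac{\kappa\delta}{2+4\delta/\sqrt s}\ge\frac{\kappa\sqrt s}6\ge2\tau .$$

By (18), $\bar s\le s-h^2/2$. So $\sqrt s$ decreases by at least $h^2/(4\sqrt s)\ge\kappa h/24$, while $\tau$ does not increase.

Suppose next that $\sqrt s<12\tau/\kappa$. By (18), $h\le\tau+\sqrt s\le13\tau/\kappa$. If $\rho n\ge39/(\kappa c)$, then (19) shows that the test in (1) succeeds, and $\tau$ is multiplied by $\sigma$. Since $\bar s\le s+\tau^2/4$, the quantity $P$ decreases by at least $2\tau-\tau/2\ge\kappa h/24$.

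This proves (17). Consequently $y_2^k\ge u_k^2\ge1-96/(\kappa\sqrt q)$, whereas $y_2^0=1+2/q$. The stated bound follows for large $n$. Finally, $\sum h_k<\infty$, so by (19) the changes of the objective tend to $0$. The test therefore succeeds infinitely often, and $r_k\to0$. □

Thus the algorithm terminates on (16) for every $\varepsilon>0$, and returns a point which retains almost all of the initial gap.

## References

[1] S. Boyd and L. Vandenberghe, *Convex Optimization.* Cambridge University Press (2004).

[2] J.-P. Crouzeix and B. Merikhi, A logarithm barrier method for semi-definite programming. *RAIRO-Oper. Res.* **42** (2008) 123–139.

[3] I.I. Dikin and C. Roos, Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case. *J. Optim. Theory Appl.* **95** (1997) 305–321.

[4] L.A. Hall and R.J. Vanderbei, Two-thirds is sharp for affine scaling. *Oper. Res. Lett.* **13** (1993) 197–201.

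[5] A. Leulmi, Logarithmic barrier method via minorant function for linear semidefinite programming. *Ann. Math. Sil.* **37** (2023) 95–116.

[6] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.* **7** (1997) 34–46.

[7] M. Muramatsu, Affine scaling algorithm fails for semidefinite programming. *Math. Program.* **83** (1998) 393–406.

[8] M. Padberg, A different convergence proof of the projective method for linear programming. *Oper. Res. Lett.* **4** (1986) 253–257.

[9] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications.* University of North Carolina Press (1969) 104–127.

[10] P. Sao, What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612 (2026).

[11] T. Terlaky and T. Tsuchiya, A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm. *Appl. Math. Optim.* **40** (1999) 287–314.

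[12] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm. *Math. Program.* **56** (1992) 301–319.

[13] T. Tsuchiya, Global convergence of the affine scaling methods for degenerate linear programming problems. *Math. Program.* **52** (1991) 377–404.

[14] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.* **5** (1995) 525–551.

[15] R.J. Vanderbei, Affine-scaling trajectories associated with a semi-infinite linear program. *Math. Oper. Res.* **20** (1995) 163–174.

[16] H. Wolkowicz and G.P.H. Styan, Bounds for eigenvalues using traces. *Linear Algebra Appl.* **29** (1980) 471–506.
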